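# Colinfine Functions and Generalized Differentials: A Short Proof of the Linh–Penot Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Linh and Penot which characterizes radially continuous colinfine functions on an open convex subset of a normed space, for a generalized differential with nonempty values. The necessary conditions all come from one inequality. The converse comes from maximizing the function on a segment. The proof also shows that, under the three sign hypotheses of the theorem, the proportionality assumption in the converse is superfluous.

**Key words:** colinfine function, generalized differential, level set, pseudolinear function, radial continuity.

**Mathematics Subject Classification:** 26B25, 49J52, 90C26

## 1 Introduction

A differentiable function $f$ is pseudolinear when $f$ and $-f$ are both pseudoconvex. Kortanek and Evans [6] described such functions by their level sets, Chew and Choo [2] by a positive factor relating increments to derivatives, and Komlósi [5] by their normalized gradients. See also [1] and, for the Clarke–Rockafellar subdifferential, [4]. Linh and Penot replaced the derivative in the Chew–Choo relation by a bifunction in [7] and by an arbitrary set-valued map $\partial f$ in [8]. They called the resulting functions colinfine. The main result of [8], Theorem 3.1 there, relates this property to the positive proportionality of the elements of $\partial f$ along each level set.

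Our aim is to prove all four assertions of that theorem by a simpler argument. Section 2 fixes the definitions. Section 3 contains the whole proof, whose only outside ingredient is that a continuous function attains its maximum on a compact interval. Section 4, which the proof does not use, discusses the hypotheses and the differentiable case.

## 2 Notation and definitions

In what follows, $X$ is a real normed space with dual $X^*$, $C$ is a nonempty convex subset of $X$, and $f:C\to\mathbb R$. A *generalized differential* of $f$ is any set-valued map $\partial f:C\rightrightarrows X^*$ with nonempty values, and one such map is fixed. We write $\mathbb P$ for the set of positive numbers, and $[x,w]$ and $]x,w[$ for closed and open segments. The function $f$ is *radially continuous* if its restriction to each segment of $C$ is continuous. For $w\in C$, put
$$K_w:=\bigcap_{w^*\in\partial f(w)}\ker w^* .$$

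**Definition 2.1** ([8]) The function $f$ is *$\partial f$-colinfine* if, for all $w,x\in C$ and $x^*\in\partial f(x)$, there is $\lambda(w,x,x^*)\in\mathbb P$ with
$$f(w)-f(x)=\lambda(w,x,x^*)\langle x^*,w-x\rangle .$$

Two real numbers are positive multiples of each other exactly when they have the same sign in $\{-1,0,1\}$. Thus $f$ is $\partial f$-colinfine if and only if
$$\operatorname{sgn}\big(f(w)-f(x)\big)=\operatorname{sgn}\langle x^*,w-x\rangle\qquad\text{for all } w,x\in C,\ x^*\in\partial f(x). \tag{1}$$
This reading of the definition is standard; see [2] and the proof of [8, Proposition 3.2].

The three sign hypotheses of [8] are the following implications, each required for all $w,x\in C$ and $x^*\in\partial f(x)$.

$(H^+)$ $\quad\langle x^*,w-x\rangle>0\ \Longrightarrow\ f(z)>f(x)$ for some $z\in\,]x,w[$.

$(H^-)$ $\quad\langle x^*,w-x\rangle<0\ \Longrightarrow\ f(z)<f(x)$ for some $z\in\,]x,w[$.

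$(H_0)$ $\quad\langle x^*,w-x\rangle=0\ \Longrightarrow\ f(w)=f(x)$.

We also give a name to the proportionality condition.

$(P)$ $\quad$ If $w,x\in C$ and $f(w)=f(x)$, then $w^*\in\mathbb Px^*$ for all $w^*\in\partial f(w)$ and $x^*\in\partial f(x)$.

Passing from $(f,\partial f)$ to $(-f,-\partial f)$ exchanges $(H^+)$ with $(H^-)$ and preserves $(H_0)$ and $(P)$.

## 3 Characterizations of colinfine functions

Differentiable forms of the theorem below appear in [1], [2], [5], [6], and a form for bifunctions appears in [7]. For an arbitrary generalized differential, the only earlier proof known to us is that of [8].

Our two lemmas use classical devices. The first ends with Farkas' lemma for a single inequality, which we prove on the spot. The second follows the proof of Rolle's theorem. Extremizing on a segment is common in generalized convexity (see, for instance, [3, Lemma 1]), and testing a differential at an interior point against both endpoints also occurs in [8, Proposition 3.3].

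**Lemma 3.1** *Let $C$ be open, let $f$ be $\partial f$-colinfine, and let $w,x\in C$, $w^*\in\partial f(w)$, $x^*\in\partial f(x)$. If $f(w)=f(x)$, or if $C=X$, then $w^*\in\mathbb Px^*$.*

**Proof.** The statement is symmetric, so we may assume $f(w)\le f(x)$. We claim that for every $u\in X$,
$$\langle x^*,u\rangle\ge0\ \Longrightarrow\ \langle w^*,u\rangle\ge0. \tag{2}$$
Let $\langle x^*,u\rangle\ge0$, and take any $t>0$ with $x+tu\in C$. By (1) at $x$, we have $f(x+tu)\ge f(x)\ge f(w)$. Hence, by (1) at $w$,
$$\langle w^*,x-w\rangle+t\langle w^*,u\rangle\ge0. \tag{3}$$
If $f(w)=f(x)$, the first term is zero by (1). If $C=X$, we may divide by $t$ and let $t\to\infty$. In both cases (2) follows.

If $w^*=0$, then (1) shows that $f$ is constant and that $x^*$ vanishes on the open set $C-x$, so $x^*=0=w^*$. Otherwise choose $v$ with $\langle w^*,v\rangle>0$. Then (2), applied to $-v$, forces $\langle x^*,v\rangle>0$, and we rescale $v$ so that $\langle x^*,v\rangle=1$. For any $u\in X$, applying (2) to $\pm(u-\langle x^*,u\rangle v)$ gives $\langle w^*,u\rangle=\langle w^*,v\rangle\langle x^*,u\rangle$. Thus $w^*\in\mathbb Px^*$. $\square$

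**Lemma 3.2** *If $f$ is radially continuous and $(H_0)$, $(H^+)$, $(H^-)$ hold, then $f$ is $\partial f$-colinfine.*

**Proof.** Let $w,x\in C$ and $x^*\in\partial f(x)$. Suppose that $\langle x^*,w-x\rangle>0$ but $f(w)\le f(x)$. Let $z$ maximize $f$ on $[x,w]$, and pick $z^*\in\partial f(z)$. By $(H^+)$ we have $f(z)>f(x)\ge f(w)$. So $z\in\,]x,w[$, and $\langle z^*,x-z\rangle\ne0$ by $(H_0)$. Since $x-z$ and $w-z$ point in opposite directions, $\langle z^*,y-z\rangle>0$ for $y=x$ or for $y=w$. Now $(H^+)$ gives a point of $]z,y[$ where $f$ exceeds $f(z)$, a contradiction.

Hence $\langle x^*,w-x\rangle>0$ implies $f(w)>f(x)$. Applying this to $(-f,-\partial f)$ shows that $\langle x^*,w-x\rangle<0$ implies $f(w)<f(x)$. Together with $(H_0)$, these implications give (1). $\square$

The theorem follows at once.

**Theorem 3.1** ([8, Theorem 3.1]) *Let $C$ be open and convex, let $f:C\to\mathbb R$ be radially continuous, and let $\partial f$ have nonempty values.*

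*(a) If $f$ is $\partial f$-colinfine and $w\in C$, then $K_w$ is a linear subspace and $\partial f(w)$ lies in a half-line.*

*(b) If $f$ is $\partial f$-colinfine, then $(P)$ holds, and $K_w=K_x$ whenever $f(w)=f(x)$.*

*(c) If $(H_0)$, $(H^+)$, $(H^-)$ and $(P)$ hold, then $f$ is $\partial f$-colinfine.*

*(d) Let $\dim X>1$ and $C=X$, and let $(H_0)$, $(H^+)$, $(H^-)$ hold. Then $f$ is $\partial f$-colinfine if and only if $w^*\in\mathbb Px^*$ for all $w,x\in X$, $w^*\in\partial f(w)$ and $x^*\in\partial f(x)$.*

**Proof.** (a) Fix $w^*\in\partial f(w)$. Lemma 3.1 with $x=w$ gives $\partial f(w)\subset\mathbb Pw^*$, and therefore $K_w=\ker w^*$.

(b) Condition $(P)$ is the first case of Lemma 3.1. With (a), it gives $K_w=\ker w^*=\ker x^*=K_x$.

(c) Apply Lemma 3.2.

(d) Necessity is the second case of Lemma 3.1, and sufficiency follows from Lemma 3.2. $\square$

**Remark 3.1** The lemmas prove more than the theorem states.

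(a) Assertions (a), (b) and the necessity in (d) require neither continuity nor the sign hypotheses. The dimension of $X$ plays no role.

(b) Assertion (c) requires neither $(P)$ nor the openness of $C$. Conversely, (1) implies $(H_0)$, and it implies $(H^+)$ and $(H^-)$ with $z=(x+w)/2$. So a radially continuous function on any convex set is $\partial f$-colinfine if and only if $(H_0)$, $(H^+)$, $(H^-)$ hold.

**Remark 3.2** In [8], proportionality is established three times, once for each of (a), (b), (d). Each time the sign of the factor needs a separate argument. Part (b) uses the intermediate value theorem on an auxiliary segment, and part (d) intersects two affine hyperplanes. Here inequality (3) handles the three parts and the sign together.

For (c), the proof in [8] builds a generalized differential on each line, checks that the three sign hypotheses and the proportionality pass to it, and invokes a separate one-dimensional characterization [8, Lemma 3.1]. The first paragraph of the proof of Lemma 3.2 replaces both that reduction and that characterization.

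## 4 The role of the hypotheses

Radial continuity and $(H_0)$ cannot simply be deleted from Theorem 3.1(c).

**Example 4.1** On $C=\mathbb R$, let $f(x)=1/x$ and $\partial f(x)=\{-1\}$ for $x\ne0$, and let $f(0)=0$ and $\partial f(0)=\{1\}$. The three sign hypotheses hold, and so does $(P)$ because $f$ is injective. But (1) fails for $x=-1$, $w=1$.

**Example 4.2** On $C=\mathbb R$, let $f(x)=x^3$ and $\partial f(x)=\{3x^2\}$. Then $f$ is continuous and $(H^+)$, $(H^-)$, $(P)$ hold. But (1) fails at $x=0$.

When $\partial f$ never contains $0$, condition $(P)$ can take the place of $(H_0)$. The proof shortens the level-crossing argument of [8, Lemma 3.1] and adds a limiting step.

**Proposition 4.1** *Let $C$ be open, let $f$ be radially continuous, and suppose that $0\notin\partial f(x)$ for all $x\in C$. If $(H^+)$, $(H^-)$ and $(P)$ hold, then $f$ is $\partial f$-colinfine.*

**Proof.** Let $w,x\in C$ and $x^*\in\partial f(x)$. Suppose that $\langle x^*,w-x\rangle>0$ but $f(w)\le f(x)$. By $(H^+)$, there is $z\in\,]x,w[$ with $f(z)>f(x)$. Let $y$ be the point of $[z,w]$ nearest to $z$ with $f(y)\le f(x)$. Then $f>f(x)$ on $[z,y[$, and $f(y)=f(x)$ by continuity. For $y^*\in\partial f(y)$, condition $(P)$ gives $\langle y^*,z-y\rangle<0$, which contradicts $(H^-)$. Together with the same argument for $(-f,-\partial f)$, this proves (1) whenever $\langle x^*,w-x\rangle\ne0$.

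If $\langle x^*,w-x\rangle=0$, choose $v$ with $\langle x^*,v\rangle>0$. By the case just proved, $f(w-tv)<f(x)<f(w+tv)$ for small $t>0$. Letting $t\to0$ gives $f(w)=f(x)$. $\square$

Finally, let $f$ be Gâteaux differentiable on an open set containing $C$, and take $\partial f=\{f'\}$. Radial continuity, $(H^+)$ and $(H^-)$ are then automatic. Moreover, (1) implies pseudolinearity, and pseudolinearity implies $(H_0)$. By Lemma 3.2, $f$ is therefore pseudolinear on $C$ if and only if $(H_0)$ holds. This is [4, Theorem 6] without its assumption of semistrict quasilinearity. When $C$ is open and $f'$ never vanishes, Lemma 3.1 and Proposition 4.1 recover the criterion of [1], [5]: $f$ is pseudolinear if and only if $f'/\|f'\|$ is constant on each level set.
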